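# The Binding Price at Any Depth: A Rate–Distortion Law for the ELBO with Learned Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Under heteroscedastic noise, a last-layer belief trained by the ELBO predicts worse than one trained by its score. In the flat-leverage limit, and for a representable variance profile $V$, Procházka (2026) identified the loss as the Jensen gap $J$ of $V$. We determine how far this price can be lowered by any choice of depth, prior, belief family, or KL weight. The setting is i.i.d. regression with Gaussian noise whose variance is bounded above and away from zero, one noise level set by the ELBO, and $o(N)$ bits of other deterministic parameters. The relevant resource is the *rate*, the prior KL per observation. We give a variational formula for the least limiting price at every rate, with matching constructions for inputs of bounded density. The least price is zero exactly when the rate reaches $\frac12\mathbb E\log(V/\operatorname{ess\,inf}V)$. At rate zero a positive price remains, asymptotically $\frac45J$ for two equally likely, nearly equal noise levels. A rate-zero model that is also consistent under homoscedastic noise pays all of $J$.

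Without a dispersion parameter the conclusion reverses. For Poisson-lognormal counts with bounded parameters and input density, we construct networks that do not know the data law and whose optimal mean-field Gaussian belief pays nothing in the limit, at arbitrarily slowly growing KL. An exact posterior needs $I(f;y\mid x)$ nats per observation to do the same. The constructions are artificial and concern global optima.

## 1 Introduction

A misspecified model trained by the ELBO can predict badly even when its belief family contains a good predictive (Masegosa, 2020; Morningstar et al., 2022). Procházka (2026) traces this to the *binding*, the ELBO's per-observation Jensen gaps, and prices it at the last layer. A Gaussian likelihood with learned noise pays the Jensen gap of the variance profile. A Poisson likelihood pays for all the overdispersion the belief could have expressed. Both results concern a limit in which the belief's output variances vanish. Deep, wide, tempered, and dropout beliefs need not be in that limit. This leaves open *whether* they must pay, *how little* they can pay, and *what* it takes to pay nothing.

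We answer by comparing the belief's output at training inputs with its output at a fresh input. The first sets the learned noise, and the second sets the predictive. If their laws agree, the belief's variance is counted twice, once inside the noise and once on top of it. They can differ only as much as the prior KL allows. These constraints suffice to determine the least price.

The mechanism is visible at the quietest inputs. To predict them correctly, the learned noise must fall to their variance. That noise equals the training error averaged over all inputs, so the belief must memorise the excess noise everywhere else. A likelihood without a dispersion parameter imposes no such requirement. The learned noise, which makes the price small at the last layer, is thus what makes it unavoidable at depth.

**Contributions.** The information-theoretic tools are classical (Section 4). What we add is the following.

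**(i)** The least limiting price at each rate and noise level, over all architectures, priors, and families (Theorem 1).

**(ii)** The rate at which it vanishes, approached by diagonal Gaussian beliefs that do not know the profile (Corollary 1, Proposition 1).

**(iii)** The price at rate zero, including an extension of the last-layer price to every depth (Theorem 2).

**(iv)** A counterexample to the same extension for counts, and the rate an exact posterior needs there (Theorem 3).

All results are asymptotic. Proofs are in Appendix B.

## 2 The Price at Any Depth

### 2.1 Rate, Noise, and Price

The observations $(x_n,y_n)$ are i.i.d. Until Section 3.3,

$$y\mid x\sim\mathcal N\big(m(x),V(x)\big),\qquad 0<V_-:=\operatorname{ess\,inf}V\le\operatorname{ess\,sup}V=:V_+<\infty. \tag{1}$$

Write $\bar V=\mathbb EV$ and $k(u)=\frac12(u-1-\log u)$, so that $\mathrm{KL}(\mathcal N(0,V)\,\|\,\mathcal N(0,W))=k(V/W)$. The last-layer price of Procházka (2026, Corollary 3) is

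$$J=\mathbb E\,k(V/\bar V)=\tfrac12(\log\bar V-\mathbb E\log V).$$

**Definition 1 (Model and objective).** A *model* at sample size $N$ has a finite set $\Theta_N$ of deterministic parameters, with $\log|\Theta_N|=o(N)$. Each $\theta\in\Theta_N$ specifies a prior $p_\theta$ on weights $w$ and a measurable network $f_{\theta,w}(x)$. A *family* is a set of pairs $(\theta,q)$, with $q$ a belief on $w$. Model and family are fixed before the data. For a KL weight $\beta>0$ and noise variance $s>0$, the objective is

$$F_\beta(\theta,q,s)=\sum_n\mathbb E_q\big[-\log\mathcal N(y_n;f_{\theta,w}(x_n),s)\big]+\beta\,\mathrm{KL}(q\,\|\,p_\theta).$$

The negative ELBO is $F_1$. Depth, width, and the number of random weights are unrestricted. A deterministic backbone too large for $\Theta_N$ can be moved into $w$, with a uniform prior on its stored bits. Those bits then count towards the KL.

**Definition 2 (Fit, rate, price).** A *fit* is any data-dependent triple $(\theta,q,s_N)$ whose noise is stationary for $F_\beta$:

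$$s_N=\frac1N\sum_n\mathbb E_q\big(y_n-f_{\theta,w}(x_n)\big)^2. \tag{2}$$

Its predictive is $p_N(y\mid x)=\mathbb E_q\,\mathcal N(y;f_{\theta,w}(x),s_N)$. With $p^\star$ the true conditional law, its *rate* and *price* are

$$r_N=\tfrac1N\mathrm{KL}(q\,\|\,p_\theta),\qquad \Delta_N=\mathbb E_x\,\mathrm{KL}\big(p^\star(\cdot\mid x)\,\|\,p_N(\cdot\mid x)\big).$$

A fit need not be optimal in $q$. Its objective is $F_\beta/N=\frac12\log(2\pi e s_N)+\beta r_N$, so rate and noise are the two numbers the ELBO reports. When the score-trained belief can represent the truth, our price is Procházka's binding gap.

### 2.2 The Price Law

Put $z=y-m(x)$ and $t=f-m(x)$. Let a kernel $G_V$ describe $t$ at a fresh input of variance $V$. Let a kernel $Q_{V,z}$ describe $t$ at a training input with residual $z$.

**Definition 3 (Price function).** The pair $(Q,G)$ is *feasible* for $(r,s)$ if, with $z\mid V\sim\mathcal N(0,V)$,

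$$\mathbb E\,\mathrm{KL}(Q_{V,z}\,\|\,G_V)\le r,\qquad \mathbb E\,\mathbb E_{t\sim Q_{V,z}}(z-t)^2\le s. \tag{3}$$

Set

$$\Delta(G,s)=\mathbb E\,\mathrm{KL}\big(\mathcal N(0,V)\,\|\,G_V*\mathcal N(0,s)\big),$$

$$\Pi(r,s)=\inf_{(Q,G)\text{ feasible}}\Delta(G,s),\qquad \Pi(r)=\inf_s\Pi(r,s).$$

We take $\inf\emptyset=\infty$ and $\Pi(r,\infty)=\infty$.

**Theorem 1 (The price law).** Assume (1).

**(a)** *Lower bound.* For every sequence of models, the following holds almost surely, for all fits at once. Along any subsequence with $\limsup r_N\le r<\infty$ and $s_N\to s\in[0,\infty]$,

$$\liminf\Delta_N\ge\Pi(r,s).$$

In particular, $\limsup r_N\le r$ implies $\liminf\Delta_N\ge\Pi(r)$.

**(b)** *Attainment.* Let $x$ have a bounded density on $[0,1]^d$, let $\Pi(r,s)<\infty$, and let $\varepsilon>0$. There are models with a standard Gaussian prior, and families of factorised beliefs of rate $r$, with the following property. Almost surely, all fits within one nat of $\inf F_\beta$ satisfy

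$$s_N\to s'\in[s,s+\varepsilon],\qquad\limsup\Delta_N\le\Pi(r,s)+\varepsilon.$$

In both parts the model may be tailored to the data law. Part (a) therefore binds even a designer who knows $m$ and $V$.

## 3 The Instances

### 3.1 The Rate That Removes the Gaussian Price

For $r\ge0$, define $\tau\in(0,V_+]$ and Shannon's distortion–rate function $D(r)$ by

$$r=\tfrac12\mathbb E\log^+(V/\tau),\qquad D(r)=\mathbb E\min(V,\tau). \tag{4}$$

**Corollary 1 (The threshold).** Let $V$ be non-constant, and put

$$r^\star=\tfrac12\,\mathbb E\log(V/V_-).$$

**(a)** A feasible pair exists iff $s\ge D(r)$. On this boundary,

$$\Pi\big(r,D(r)\big)=\mathbb E\,k\Big(\frac{V}{D(r)+(V-\tau)_+}\Big). \tag{5}$$

**(b)** If $r\ge r^\star$, then $\Pi(r)=0$. If $r<r^\star$, then

$$0<\mathbb E\big[k(V/D(r))\,\mathbf 1\{V<D(r)\}\big]\le\Pi(r)<\Pi\big(r,D(r)\big). \tag{6}$$

At $r=0$, formula (5) is $J$. The last inequality in (6) says that at every rate below $r^\star$, a model with the best possible ELBO is not the best predictor.

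For example, let $V$ equal $1$ or $4$ with equal probability. Then $J\approx0.112$ nats. Every rate-zero fit pays at least $0.079$. Paying nothing requires $r^\star\approx0.347$ nats of KL per observation.

The boundary can be reached without knowing the data law.

**Proposition 1 (Gaussian beliefs on the boundary).** Fix $B$ and $\beta>1$. There is one sequence of Gaussian last-layer models with the following property. Let the data satisfy (1) with $|m|,V\le B$ and a bounded input density on $[0,1]^d$. Then the minimiser of $F_\beta$ over $\theta$, $s$, and diagonal Gaussian beliefs satisfies, almost surely,

$$r_N\to r=\tfrac12\mathbb E\log^+(V/\tau_\beta),\qquad s_N\to D(r),\qquad\Delta_N\to\Pi\big(r,D(r)\big).$$

Here $\tau_\beta>0$ is the unique solution of $\tau=\beta\,\mathbb E\min(V,\tau)$. As $\beta\downarrow1$, the limiting rate tends to $r^\star$ and the limiting price to zero.

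### 3.2 The Price at Rate Zero

Rate zero includes a fixed-width last-layer posterior, whose KL grows logarithmically. It also includes dropout with $o(N)$ bits of trained weights, when the masks are taken as $w$ and the noise is set by (2). Corollary 1 gives $0<\Pi(0)<J$.

**Theorem 2 (Rate zero).**

**(a)** *The least price.* Let $V=1+\epsilon\delta$, where $\delta$ is bounded, centred, and non-constant. Let $c>0$ solve $c=3\,\mathbb E(\delta-c)_+$. Then

$$\lim_{\epsilon\downarrow0}\frac{\Pi(0)}{J}=\frac{\mathbb E\min(\delta,c)^2+c^2/3}{\mathbb E\delta^2}.$$

For $\delta=\pm1$, we have $c=3/5$ and the limit is $4/5$.

**(b)** *Attainment by mean-field beliefs.* Fix a law (1), $\beta>0$, and $\varepsilon>0$. There are networks with a standard Gaussian prior such that, over the family of all diagonal Gaussians, every fit within one nat of $\inf F_\beta$ has $\mathrm{KL}=O(1)$ and $\limsup\Delta_N\le\Pi(0)+\varepsilon$ almost surely.

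**(c)** *Consistency forces the full price.* Fix $\beta$ and any sequence of models and families, and take fits within one nat of $\inf F_\beta$. Suppose $r_N\to0$ almost surely under (1). Suppose also that $r_N\to0$ and $\Delta_N\to0$ almost surely under some homoscedastic Gaussian law with the same input law and mean. Then, under (1), $\liminf\Delta_N\ge J$ almost surely.

Part (c) extends the last-layer price, as a lower bound, to every architecture and family. It needs no linearity, Gaussian belief, or leverage condition.

### 3.3 Counts

Now take the Poisson likelihood with log link, which has no noise to learn. Rate and price are defined as before. The input has a bounded density on $[0,1]^d$, and

$$y\mid f,x\sim\mathrm{Poisson}(e^f),\qquad f\mid x\sim\mathcal N\big(m(x),v(x)\big),\qquad |m|\le B,\quad 0\le v\le B. \tag{7}$$

**Theorem 3 (Poisson instance).**

**(a)** *Mean-field beliefs.* Fix $B$, $d$, and any sequence $\kappa_N\to\infty$. There is one sequence of networks, with $O(N^4)$ standard Gaussian weights and no trained deterministic parameters, with the following property. Under every law (7), almost surely, all diagonal Gaussian beliefs within one nat of that family's optimal ELBO satisfy

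$$\Delta_N\to0,\qquad\mathrm{KL}(q\,\|\,p)=O(\kappa_N).$$

**(b)** *Exact posteriors.* Take any sequence of models with $|\Theta_N|=1$. Let $r_N$ be the rate of the exact posterior on $N$ observations, and let $\Delta_N'$ be the price of the posterior on the first $N-1$. If $\mathbb E\Delta'_N\to0$, then

$$\liminf\mathbb E\,r_N\ge I(f;y\mid x),$$

the conditional mutual information in (7). Some model with a Gaussian prior attains equality.

The networks in (a) are also consistent when $v\equiv0$, so Theorem 2(c) has no Poisson analogue. They learn $v$ from the data, even among laws with the same conditional mean. The residual-blindness of Procházka (2026, Corollary 2) therefore does not extend to arbitrary networks.

**Table 1.** Limiting prices and required rates in the two instances.

| | Gaussian, learned noise | Poisson |
|---|---|---|
| last layer, flat leverage (Procházka, 2026) | $J$ | full expressible improvement |
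| least price at any depth, rate zero | $\Pi(0)\in(0,J)$ | $0$ |
| the same, if consistent when well specified | at least $J$ | $0$ |
| rate needed to pay nothing | $r^\star$ | $0$ for mean-field; $I(f;y\mid x)$ for exact Bayes |

## 4 Related Work

**The ELBO and the predictive score.** Procházka (2026) is the closest work. It proves the last-layer price and studies depth experimentally. Jankowiak et al. (2020) observed that the ELBO treats latent variance and observation noise asymmetrically. Harvey et al. (2026) show how the covariance family affects hyperparameters learned by the ELBO, and Odgers et al. (2026) show that mean-field beliefs can overestimate predictive variance. Wang and Blei (2019) prove that variational and exact predictives agree asymptotically under identifiability and local asymptotic normality. Theorem 1 optimises over all models and families, and needs neither assumption.

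**Rate and distortion.** The reading of the prior KL as a description length is due to Hinton and van Camp (1993), and the rate–distortion view of the ELBO to Alemi et al. (2018). Formula (4) and its optimal test channel are classical (Berger, 1971; Cover and Thomas, 2006). The constraints (3) are those of coding with a prescribed codebook law (Dembo and Kontoyiannis, 2002). Blau and Michaeli (2019) study a related trade-off involving the output law. Lemma 2 uses the PAC-Bayes change of measure (Zhang, 2006; Catoni, 2007). Our addition is to join these tools to the noise equation (2) and obtain the optimal test log score. Brown et al. (2021) and Cheng et al. (2022) give problems on which good prediction requires memorisation. Here the requirement comes from the objective, since a variance head has no need to memorise.

**Deep mean-field beliefs.** Foong et al. (2020) and Farquhar et al. (2020) show that deep mean-field families can represent rich predictives. Theorems 2 and 3 concern which predictives the ELBO selects. Our constructions borrow observation-level random effects (Hinde, 1982) and the fact that biases multiply under modular addition, known for bits as the piling-up lemma (Matsui, 1993).

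## 5 Conclusion

When the ELBO sets a single Gaussian noise level, no architecture removes the binding price with fewer than $r^\star$ nats per observation. At rate zero part of the price can be recovered, but only by giving up consistency on homoscedastic data. For Poisson counts there is no such obstruction, and the last-layer price reflects the architecture.

The lower bounds do not cover a noise level chosen on held-out data. The constructions use lookup tables and discontinuous maps, and we do not claim that gradient training of a standard network behaves like them. We have no closed form for $\Pi(r)$ below $r^\star$. Whether Gaussian beliefs attain it for $0<r<r^\star$ is open.

## Appendix A Background

We also write $Q$ and $G$ for the joint laws of $(V,z,t)$ that the kernels induce. The first constraint in (3) is then $\mathrm{KL}(Q\,\|\,G)\le r$. The standard normal distribution function is $\Phi$. Constants $C$ do not depend on $N$.

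**Change of measure.** For $Q$-integrable $T$, the Donsker–Varadhan inequality states

$$\mathrm{KL}(Q\,\|\,G)\ge\mathbb E_QT-\log\mathbb E_Ge^T, \tag{8}$$

with equality iff $dQ/dG\propto e^T$. On a compact metric space, the KL is the supremum of the right side over continuous $T$. It is therefore jointly lower semicontinuous under weak convergence (Dupuis and Ellis, 1997, §1.4).

**A Gaussian integral.** For $z\sim\mathcal N(0,V)$ and $V\le s$,

$$\mathbb E\,\frac{\mathcal N(z;t,s)}{\mathcal N(z;0,s)}=\exp\Big(-\frac{t^2(s-V)}{2s^2}\Big)\le1. \tag{9}$$

Integrating over $t\sim G_V$ and applying Jensen's inequality gives

$$\mathrm{KL}\big(\mathcal N(0,V)\,\|\,G_V*\mathcal N(0,s)\big)\ge k(V/s)\qquad(V\le s). \tag{10}$$

**Tables.** Divide $[0,1]^d$ into $N^4$ cells of equal volume, and let $j(x)$ be the cell of $x$. A *table* has one standard Gaussian weight $u_j$ per cell. Under a bounded density, any $N$ cells have mass $O(N^{-3})$. Two training inputs share a cell with probability $O(N^{-2})$. By Borel–Cantelli, almost surely there are no such collisions for large $N$.

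**Candidates.** Fix a sequence $(m_i,v_i)$ of function pairs with $|m_i|\le B$ and $0\le v_i\le B$, dense in $L^2([0,1]^d)$ among all such pairs. Suppose at most $N$ functions of $(x,y)$ have uniformly bounded eighth moments. Then their sample means converge uniformly, almost surely. Indeed, each deviates by a fixed amount with probability $O(N^{-4})$, and a union bound and Borel–Cantelli apply. We call this the *uniform law*.

**Lemma 1 (Noise that a factorised belief cannot remove).** Let $\gamma_1,\dots,\gamma_{N^2}$ be independent, with total KL at most $CN$ from the standard Gaussian. For large $N$, the law $\nu$ of $h=\sum_l\Phi(\gamma_l)\bmod1$ satisfies $\|\nu-U\|_1\le2^{-N^2/2}$, where $U$ is uniform on $[0,1)$.

*Proof.* At least $N^2/2$ coordinates have KL at most $1/8$. By Pinsker's inequality, their laws $\nu_l$ after applying $\Phi$ satisfy $\|\nu_l-U\|_1\le1/2$. On the circle, $\nu_1*\nu_2-U=(\nu_1-U)*(\nu_2-U)$, so these bounds multiply. Convolving with the remaining laws does not increase the norm. ∎

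## Appendix B Proofs

### B.1 The Price at Any Depth (Section 2)

For a fit, let $Q_N$ be the law of $(V,z,t)$ at a uniformly chosen training point, with $w\sim q$. Let $G_N$ be its law at a fresh point. View both on the compact space $S=[V_-,V_+]\times[-\infty,\infty]^2$.

**Lemma 2 (Limits of fits).** Almost surely, every subsequence of fits with $\limsup r_N\le r<\infty$ and $s_N\to s<\infty$ has a further subsequence along which $Q_N\to Q$ and $G_N\to G^\circ$ weakly. Let $G$ be $G^\circ$ with its mass at $t=\pm\infty$ moved to $t=0$. Then $(Q,G)$ is feasible for $(r,s)$, and $\liminf\Delta_N\ge\Delta(G,s)$ along that further subsequence.

*Proof. Step 1, one event for all beliefs.* Fix a continuous $T$ on $S$. Write $T_{\theta,w}(x,y)$ for its value at the corresponding triple $(V,z,t)$. For each $\theta$, the variable

$$\mathbb E_{w\sim p_\theta}\exp\Big(\sum_nT_{\theta,w}(x_n,y_n)-N\log\mathbb E_{x,y}e^{T_{\theta,w}}\Big)$$

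has mean one. With probability at least $1-N^{-2}$, it is at most $N^2|\Theta_N|$ for every $\theta$. On that event, (8) in weight space and Jensen's inequality give, for every $(\theta,q)$,

$$\mathbb E_{Q_N}T-\log\mathbb E_{G_N}e^T\le r_N+\frac{\log(N^2|\Theta_N|)}N. \tag{11}$$

Almost surely, (11) holds eventually for each $T$ in a countable dense set. Almost surely, the empirical law of $(V,z)$ also converges to the true one. Work on these events.

*Step 2, feasibility.* Compactness gives the weak limits. Both have the true $(V,z)$ marginal. Under $G_N$, we have $z=\sqrt V\zeta$ with $\zeta$ standard normal and independent of $(V,t)$. This persists under $G^\circ$.

Passing to the limit in (11) gives $\mathrm{KL}(Q\,\|\,G^\circ)\le r$. By (2) and lower semicontinuity, $\mathbb E_Q(z-t)^2\le s$. In particular $t$ is finite under $Q$. Moving infinite $t$ to zero therefore leaves $Q$ unchanged, and data processing gives $\mathrm{KL}(Q\,\|\,G)\le r$.

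*Step 3, the price.* By data processing, $\Delta_N$ is at least the KL from the law of $(V,z)$ to the law of $(V,t+\sqrt{s_N}\zeta)$ under $G_N$. The latter converges weakly to its counterpart under $(G^\circ,s)$. Moving infinite mass to zero can only increase the predictive density at finite points. Lower semicontinuity of the KL now gives the claim. ∎

**Proof of Theorem 1 (The price law).** *(a)* Pass to a subsequence attaining the lower limit and apply Lemma 2. If $s_N\to\infty$, the predictive density is at most $(2\pi s_N)^{-1/2}$, so $\Delta_N\to\infty$.

*(b) Step 1, bounded outputs.* Choose a feasible pair with $\Delta(G,s)<\Pi(r,s)+\varepsilon/2$. Clip $t$ to $[-L,L]$ in both kernels. This does not increase the KL. Since $\mathbb E_Qt^2<\infty$, the squared error converges to its original value as $L\to\infty$.

For $s'$ near $s$, the negative log of the clipped predictive density is bounded below by a constant. By (8), it is bounded above by the integrable function

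$$C\big(1+z^2+\mathbb E_{Q_{V,z}}t^2\big)+\mathrm{KL}(Q_{V,z}\,\|\,G_V).$$

By dominated convergence, we may thus assume that $|t|\le L$, that the pair is feasible for $(r,s')$ with $s'\in[s,s+\varepsilon]$, and that $\Delta(G,s')\le\Pi(r,s)+\varepsilon$.

For this $G$, let $D_G(\rho)$ be the infimum of $\mathbb E_{Q'}(z-t)^2$ over kernels $Q'$ with $\mathrm{KL}(Q'\,\|\,G)\le\rho$. This function is finite and convex, hence continuous for $\rho>0$. Also $D_G(r)\le s'$.

*Step 2, the model.* Let $g(V,\cdot)$ map $\mathcal N(0,1)$ to $G_V$ by quantiles. Take a table, a further weight $w_0$, and one unused weight. Put

$$f_w(x)=m(x)+g\big(V(x),u_{j(x)}\big)+\sqrt{N\big(s'-D_G(r)\big)}\;\mathbf 1\{\Phi(w_0)\le1/N\}.$$

The family consists of the factorised beliefs with KL exactly $rN$ that keep $w_0$, and all but at most $N$ table weights, at the prior. The unused weight absorbs spare KL. Since the KL is fixed, minimising $F_\beta$ means minimising the training error. The last term of $f_w$ adds $s'-D_G(r)+o(1)$ to that error, uniformly over the family.

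*Step 3, the optimum.* For $r>0$, choose $\rho<r$ and a nearly optimal $Q'$ for $D_G(\rho)$. In the cell of $x_n$, tilt the prior by the density $dQ'_{V_n,z_n}/dG_{V_n}$ evaluated at $g(V_n,u)$. By the strong law, this belief eventually fits the KL budget. Its error without the last term tends to $\mathbb E_{Q'}(z-t)^2$. Letting $\rho\uparrow r$ shows that the least such error has upper limit at most $D_G(r)$. For $r=0$, use the prior.

Conversely, apply Lemma 2 to the network without its last term. Only $N$ cells change, so its fresh-input laws converge to $G$. Its training error therefore has lower limit at least $D_G(r)$. Hence $s_N\to s'$.

Outside the changed cells, the predictive density of $z$ is at least $1-1/N$ times that of $G_V*\mathcal N(0,s_N)$. On the changed cells, whose mass vanishes, the expected log loss is bounded. So $\limsup\Delta_N\le\Delta(G,s')$. ∎

### B.2 The Gaussian Instance (Sections 3.1 and 3.2)

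**Proof of Corollary 1 (The threshold).** *(a)* We use the classical dual function

$$T=\log\frac{\mathcal N(z;t,\tau)}{\mathcal N(z;0,\max(V,\tau))}.$$

For fixed $(V,t)$, we have $\mathbb E_ze^T=1$ if $V\ge\tau$. If $V<\tau$, then (9) gives $\mathbb E_ze^T\le1$, with equality only at $t=0$. For any feasible pair, (8) and (4) yield

$$r\ge\mathbb E_QT=r+\frac{D(r)-\mathbb E_Q(z-t)^2}{2\tau}.$$

Thus $s\ge D(r)$.

Suppose $s=D(r)$. Then equality holds throughout, so $\mathbb E_Ge^T=1$ and $dQ/dG=e^T$. For $V<\tau$, this forces $G_V=\delta_0$. For $V\ge\tau$, the $z$-marginal of $Q$ gives $G_V*\mathcal N(0,\tau)=\mathcal N(0,V)$. By characteristic functions, $G_V=\mathcal N(0,(V-\tau)_+)$. This $G$, with $dQ=e^TdG$, is indeed feasible. Formula (5) follows.

*(b)* If $r\ge r^\star$, then $D(r)=\tau\le V_-$ and (5) vanishes. If $r<r^\star$, then $\tau>V_-$ and $D(r)>V_-$. The first two inequalities in (6) follow from (10), since $k(V/s)$ increases in $s\ge V$.

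For the last inequality, use $\partial_Wk(V/W)=(W-V)/(2W^2)$. Suppose first that $0<r<r^\star$. Multiply $t$ by $1+\eta$ in both boundary kernels. The KL is unchanged. Since $\mathbb E_Q[(z-t)t]=0$, the error becomes $D(r)+\eta^2\mathbb Et^2$. With that value as the noise and $W=D(r)+(V-\tau)_+$, the price has derivative

$$\mathbb E\big[(D(r)-\tau)(V-\tau)_+/W^2\big]<0$$

at $\eta=0$.

If $r=0$, take $Q=G$ with $G_V=\mathcal N(0,\eta\mathbf 1\{V>\bar V\})$ and $s=\bar V+\eta\,\mathbb P(V>\bar V)$. The derivative at zero is $-\mathbb E(V-\bar V)_+/(2\bar V^2)<0$. ∎

**Proof of Proposition 1 (Gaussian beliefs on the boundary).** Take $\Theta_N=\{1,\dots,N\}$, a table, and

$$f_{i,w}(x)=m_i(x)+\sqrt{v_i(x)}\,u_{j(x)}.$$

*Reduction.* Put $\tau=\beta s$ and $W=\tau+v_i$. Without collisions, the optimal belief is the posterior for noise variance $\tau$, which is diagonal Gaussian. Substituting it, $F_\beta/(\beta N)$ equals, up to a constant,

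$$\Psi_N(i,\tau)=\frac1N\sum_n\Big[\frac{(y_n-m_i(x_n))^2}{2W(x_n)}+\frac12\log W(x_n)\Big]-\frac{1-1/\beta}2\log\tau.$$

The bracket is at least $\frac12\log\tau$. It is also at least $\frac12+\log|y_n-m_i(x_n)|$, whose average is bounded below by the uniform law. Since $\beta>1$, these two bounds confine the minimising $\tau$ to a fixed compact subset of $(0,\infty)$.

On that set the bracket is Lipschitz in $\tau$, with constant $C(1+y_n^2)$. The uniform law on finite grids then gives uniform convergence of $\Psi_N$ to its mean $\Psi$.

*Population optimum.* At fixed $\tau$, the best mean is $m$ and the best $W\ge\tau$ is $\max(V,\tau)$. Call the resulting value $\Psi_0(\tau)$. Integrating $(W-V)/(2W^2)$ gives, on the compact set,

$$\Psi(i,\tau)-\Psi_0(\tau)\ge C^{-1}\,\mathbb E\big[(m_i-m)^2+(v_i-(V-\tau)_+)^2\big].$$

Moreover, $2\tau\Psi_0'(\tau)=1/\beta-\mathbb E\min(V/\tau,1)$. This changes sign once, at $\tau_\beta$. By density of the candidates, the selected $\tau$ tends to $\tau_\beta$. The selected $(m_i,v_i)$ tends to $(m,(V-\tau_\beta)_+)$ in $L^2$.

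*Limits.* The noise tends to $\tau_\beta/\beta=D(r)$. Each occupied cell contributes KL

$$\tfrac12\big[\log(W/\tau)-v_i/W+v_i(y-m_i)^2/W^2\big].$$

By the uniform law, the average tends to $\frac12\mathbb E\log^+(V/\tau_\beta)$.

Outside occupied cells the predictive is $\mathcal N(m_i,s_N+v_i)$. Occupied cells contribute $O(N^{-3}(1+\max_ny_n^2))=o(1)$ to the price. This gives (5). Finally, $\tau_\beta\downarrow V_-$ as $\beta\downarrow1$. ∎

**Proof of Theorem 2 (Rate zero).** At rate zero $Q=G$, so feasibility reads $s\ge\bar V+\mathbb E_Gt^2$.

*(a) Upper bound.* We use $k(u)=(u-1)^2/4+O(|u-1|^3)$. In particular, $J=\epsilon^2\mathbb E\delta^2/4+O(\epsilon^3)$.

Take $G_V=\mathcal N(0,\epsilon(\delta-c)_+)$ and $s=1+\epsilon c/3$. Since $\mathbb E\min(\delta,c)=-c/3$, the price is

$$\tfrac{\epsilon^2}4\,\mathbb E\big(\min(\delta,c)-c/3\big)^2+O(\epsilon^3)=\tfrac{\epsilon^2}4\big(\mathbb E\min(\delta,c)^2+c^2/3\big)+O(\epsilon^3).$$

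*Lower bound.* Take any feasible $(G,s)$ with price at most $J$. Then $s\ge1$, and (10) on $\{\delta\le0\}$ gives $s=1+O(\epsilon)$. Put

$$W=s+\min\big(\mathbb E_{G_V}t^2,(V-s)_+\big).$$

We claim that the conditional price is at least $(V-W)^2/4-O(\epsilon^3)$, uniformly. For $V\le s$ this follows from (10), and for $W=V$ it is trivial.

In the remaining case, $W<V$ is the predictive second moment. Set $\lambda=(V-W)/2=O(\epsilon)$. The function $1+\lambda(z^2-W)$ is at least $1/2$ and has predictive mean one. By (8), the conditional price is at least

$$\mathbb E_z\log\big(1+\lambda(z^2-W)\big)=2\lambda^2-\lambda^2+O(\epsilon^3).$$

This proves the claim.

Now write $s=1+\epsilon a$ and $W=s+\epsilon b$, so that $b\ge0$ and $a\ge\mathbb Eb$. Then

$$\mathbb E(\delta-a-b)^2\ge\mathbb E(\delta-b)^2+3(\mathbb Eb)^2\ge\mathbb E\big[(\delta-b)^2+2cb\big]-c^2/3.$$

The last integrand is minimised at $b=(\delta-c)_+$. The resulting bound is $\mathbb E\min(\delta,c)^2+c^2/3$, which matches the upper bound.

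*(b)* Take a nearly optimal $(G,s)$ and put $\eta=(s-\bar V-\mathbb E_Gt^2)/2$. Convolve each $G_V$ with $\mathcal N(0,\eta)$ and lower $s$ by $\eta$. The predictive is unchanged, and the constraint becomes an equality. Clipping as in Theorem 1, we may assume

$$|t|\le L,\qquad s=\bar V+\mathbb E_Gt^2,\qquad\Delta(G,s)\le\Pi(0)+\varepsilon.$$

Let $f_w(x)=m(x)+g(V(x),h)$, where $g(V,\cdot)$ is now the quantile function of $G_V$ and $h$ is from Lemma 1. Every belief's training error lies between the averages of $(|z_n|-L)_+^2$ and $(|z_n|+L)^2$. Both have positive finite limits. Comparison with the prior therefore gives $\mathrm{KL}=O(N)$ for a near-optimal fit.

By Lemma 1, its training error differs from the prior's by $O(2^{-N^2/2})$. Comparing again gives $\beta\,\mathrm{KL}\le1+o(1)$. Also $s_N\to s$, and dominated convergence gives $\Delta_N\to\Delta(G,s)$.

*(c)* On the same inputs, draw a second set of labels from the homoscedastic law, with variance $V_0$ and residuals $z'$. Apply Lemma 2 to their fits. Their noise cannot diverge, since their price vanishes. Every limit has $s\ge V_0+\mathbb E_Gt^2$ and $\Delta(G,s)=0$. By (10), this forces $s=V_0$ and $t=0$.

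Under the training laws, both $z'$ and $z'-t$ thus converge weakly together with their second moments. Their squares are uniformly integrable, and hence so is $t^2$. It follows that $\mathbb E_{Q_N}t^2\to0$.

The same pair $(\theta,q)$ is available for the original labels. There it has training error $\bar V+o(1)$ and rate $o(1)$. Near-optimality gives $\limsup s_N\le\bar V=D(0)$. Lemma 2 and Corollary 1(a) now give $s_N\to\bar V$ and $\liminf\Delta_N\ge\Pi(0,\bar V)=J$. ∎

### B.3 Counts (Section 3.3)

**Proof of Theorem 3(a) (Mean-field beliefs).** We design the network so that the ELBO becomes a quadratic score for the first two moments of $y$.

We may assume $\kappa_N\le\sqrt N$. Put $K=\lceil\kappa_N\rceil$ and $b^2=\kappa_N/N$. Candidate $i$ has first two count moments

$$\lambda_i=e^{m_i+v_i/2},\qquad\mu_i=\lambda_i+\lambda_i^2e^{v_i}.$$

Write $\lambda,\mu$ for the true moments, and let $\mathcal E_i=\mathbb E[(\lambda_i-\lambda)^2+(\mu_i-\mu)^2]$.

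*Step 1, the network.* The weights are a table, the $N^2$ weights defining $h$ in Lemma 1, and a weight $\alpha$ that selects $i=\lceil K\Phi(\alpha)\rceil$. On the central interval $h\in[\frac1{2N},1-\frac1{2N}]$, set

$$f_w(x)=m_i(x)+\sqrt{v_i(x)}\,\Phi^{-1}(h).$$

On the two end intervals, choose values constant in $h$ so that

$$\int_0^1f_w\,dh=-A+2b^2\lambda_i+b\sqrt{2\pi\mu_i}\,\operatorname{sign}(u_{j(x)}),\qquad\int_0^1e^{f_w}dh=A+b^2(\lambda_i^2+\mu_i^2). \tag{12}$$

This is possible for a large constant $A$ depending only on $B$. Indeed, (12) prescribes a mean $c_1\in[-CN,0]$ for the two end values and a mean $c_2\in[1,CN]$ for their exponentials. The values $c_1\pm\operatorname{arcosh}(c_2e^{-c_1})$ meet both requirements. With this choice $|f_w|+e^{f_w}\le CN$ everywhere.

*Step 2, the ELBO.* The Poisson loss is nonnegative, and the prior's negative ELBO is $O(N)$. A near-optimal belief therefore has $\mathrm{KL}=O(N)$. For such beliefs, Lemma 1 lets us replace the law of $h$ by the uniform law at total error $o(1)$.

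Put $\sigma_n=\mathbb E_q\operatorname{sign}(u_{j(x_n)})$ and $a_{in}=b\sqrt{2\pi\mu_i(x_n)}\,y_n$. By (12) and factorisation,

$$-\mathrm{ELBO}=C_N+\mathbb E_{i\sim q}\sum_n\Big[b^2(\lambda_i^2+\mu_i^2-2\lambda_iy_n)-a_{in}\sigma_n\Big]+\mathrm{KL}(q\,\|\,p)+o(1). \tag{13}$$

Here $C_N=\sum_n(A+Ay_n+\log y_n!)$, and the functions are evaluated at $x_n$.

Without collisions, Pinsker's inequality gives $\mathrm{KL}\ge\frac12\sum_n\sigma_n^2$. Since $a\sigma\le a^2+\sigma^2/4$, expression (13) is at least $C_N+\frac12\mathrm{KL}-O(\kappa_N)$. At the prior it is $C_N+O(\kappa_N)$. Hence $\mathrm{KL}=O(\kappa_N)$.

*Step 3, optimising the table.* Among Gaussians with ratio $\rho$ of mean to standard deviation, the least KL to $\mathcal N(0,1)$ is $\frac12\log(1+\rho^2)$. At fixed $i$, the best gain from the cell of $x_n$ is therefore $\Gamma(a_{in})$, where

$$\Gamma(a)=\max_\rho\Big[a\big(2\Phi(\rho)-1\big)-\tfrac12\log(1+\rho^2)\Big].$$

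Pinsker's inequality gives $0\le\Gamma(a)\le a^2/2$, and the maximiser has $|2\Phi(\rho)-1|\le2|a|$. Thus $\rho\to0$ as $a\to0$, and expansion gives $\Gamma(a)=(1+o(1))a^2/\pi$.

By truncating $y$, it follows that $\sum_n\Gamma(a_{in})=2b^2\sum_n\mu_iy_n^2+o(\kappa_N)$, uniformly in $i$. All moments of $y$ are finite, so the uniform law applies. The sum in (13) plus the table's KL, minimised over the table at fixed $i$, is then

$$\kappa_N\big(\mathcal E_i-\mathbb E[\lambda^2+\mu^2]+o(1)\big), \tag{14}$$

uniformly in $i\le K$.

*Step 4, selection.* Expression (13) is at least $C_N$ plus the $q$-average of (14). For a competitor, fix an index $i_0$. Use its optimal table and keep the weights defining $h$ at the prior.

The interval of $\alpha$ that selects $i_0$ contains an interval of length $1/K$ within $O(\sqrt{\log K})$ of the origin. Centre $\alpha$ there with standard deviation $K^{-2}$. This costs $O(\log K)=o(\kappa_N)$ in KL and selects another index with probability $o(1)$. On that event the sum in (13) is still $O(\kappa_N)$, because $|\sigma_n|\le2|a_{i_0n}|$.

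The competitor thus attains $C_N$ plus (14) at $i_0$. Hence $\limsup\mathbb E_{i\sim q}\mathcal E_i\le\mathcal E_{i_0}$. By density of the candidates, $\mathbb E_{i\sim q}\mathcal E_i\to0$.

*Step 5, the price.* The map $(m,v)\mapsto(\lambda,\mu)$ is continuous and injective on a compact set. So $(m_i,v_i)\to(m,v)$ in probability over $x$ and $i\sim q$.

By convexity it suffices to bound the price at fixed $i$ and table, and then average. Keep only the central interval of $h$, which can only lower the predictive mass. By Lemma 1, for each $y$ the remaining mass converges to the Poisson-lognormal mass, uniformly in $(m_i,v_i)$. The part with $|\Phi^{-1}(h)|\le1$ bounds it below by $e^{-C(1+y^2)}$. Dominated convergence gives $\Delta_N\to0$. ∎

**Proof of Theorem 3(b) (Exact posteriors).** *Lower bound.* Draw $w$ from the posterior on all $N$ observations. Put $a=(m(x_N),v(x_N))$. Let $P_N$ be the law of $(a,f_w(x_N),y_N)$, averaged over the data. Let $\tilde P_N$ be the same law with $y_N$ redrawn from $p^\star(\cdot\mid a)$. Independence of the observations, their exchangeability, and data processing give

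$$N\,\mathbb Er_N\ge I(w;\text{data})\ge N\,I(w;x_N,y_N)\ge N\,\mathrm{KL}(P_N\,\|\,\tilde P_N). \tag{15}$$

Define $P_N'$ like $P_N$, but draw $y_N$ from the posterior predictive given the first $N-1$ observations. Then $\mathrm{KL}(P_N\,\|\,P'_N)\le\mathbb E\Delta_N'\to0$. By Bayes' rule, $y\mid(a,f)$ is Poisson with mean $e^f$ under $P_N'$.

Compactify $f$ to $[-\infty,\infty]$. Along a subsequence attaining $\liminf\mathbb Er_N$, pass to a weak limit $P$ of $P_N$. By Pinsker's inequality it is also the limit of $P_N'$.

For each $y$, the Poisson mass extends continuously in $f$ and vanishes at $+\infty$. Since $y$ is finite under $P$, there is no mass at $f=+\infty$, and $y\mid(a,f)$ remains Poisson.

The generating function of a Poisson mixture determines the Laplace transform of its mixing law. As $y\mid a$ has law $p^\star$, this forces $f\mid a\sim\mathcal N(m,v)$. Since $p^\star(y\mid a)$ is continuous in $a$, the laws $\tilde P_N$ converge to $P$ with $y$ redrawn. Lower semicontinuity in (15) proves the bound.

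*Attainment.* Take a table and $f_w=m+\sqrt v\,u_{j(x)}$. Without collisions, the predictive at $x_N$ is exact. The posterior KL is then a sum of $N$ single-observation terms, each with mean $I(f;y\mid x)$.

In every case, both the KL and the last predictive loss are at most the negative log-evidence. By Jensen's inequality this is at most $C\sum_n(1+y_n^2)$, whose expectation given the inputs is $O(N)$. Collisions have probability $O(N^{-2})$, so their contribution vanishes. ∎
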